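\documentclass[10pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ADS}{{\sf ADSWITCH}}
\newcommand{\sT}{{\sf T}}
\newcommand{\sN}{{\sf N}}
\newcommand{\NTT}{{\sf NTT}}
\newcommand{\TN}{{\sf TN}}

\title{{\sf ADSWITCH} and Saddle Points:\\ Normal Steps Must Halve the Infeasibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \ADS\ algorithm of Gratton and Toint for equality-constrained optimization chooses between tangential and normal steps by a discontinuous test on the current iterate. It is shown that this test can steer the iterates into a saddle point, and a sharp threshold for this behaviour is derived. Suppose that, near a nondegenerate saddle with $p$ directions of negative curvature, normal steps contract the constraint violation by a factor $q$. If $2q^p\le1$, then, under the usual bound on the stepsize and a regularity condition on the normal step, the saddle is avoided for almost every initialization, although the algorithm may switch infinitely often. The threshold cannot be improved for any $p$. In particular, for every $q>1/2$ there is a quadratic problem with three variables and one linear constraint whose saddle attracts an open set of starting points, and this persists under perturbation. For the regularized Gauss--Newton normal step, the critical value of the regularization parameter is the square of the Jacobian's smallest singular value.
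\end{abstract}

\noindent{\bf Keywords:} equality-constrained optimization, objective-function-free optimization, AdaGrad, saddle avoidance, switched systems.

\section{Introduction}

Many methods for equality-constrained optimization combine tangential steps, which reduce the objective function, with normal steps, which reduce the constraint violation. Trust-funnel methods \cite{GoulToin10} decide at each iteration which of the two is needed. Gratton and Toint \cite{GT} reduced this decision to a single inequality. Their algorithm, \ADS, takes an AdaGrad step in the tangent plane if the violation is small compared with the length of that step, and a normal step otherwise. They prove an $\cO(1/\sqrt k)$ rate of convergence to first-order criticality, and related methods now cover inequality constraints \cite{BGMT} and stochastic gradients \cite{GT26}. The analysis asks little of the normal step: any fixed fractional decrease of the violation is enough.

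We ask whether the same is true if one wants a minimizer. \emph{How good must the normal step be to prevent the switching test from leading the iterates to a saddle point?} One might expect the normal step to be irrelevant. Near a saddle, every tangential step amplifies perturbations along directions of negative curvature, and normal steps leave such perturbations unchanged to first order. However, the order of the steps is chosen by observing the iterate, and the test may therefore act as a stabilizing feedback.

Saddle avoidance is known for many other first-order methods. The center-stable manifold argument of \cite{Lee} applies to a single smooth iteration map, and covers gradient descent, its Riemannian version and cyclic block coordinate descent. It has been extended to stepsizes up to $2/L$, where $L$ is the gradient's Lipschitz constant \cite{SchMcC}, to unconstrained AdaGrad \cite{Anto}, and to time-varying maps \cite{MB26}. In randomized coordinate descent \cite{Chen}, the map changes forever, but is drawn independently of the iterate. The closest work is that of Mu\c{s}at and Boumal \cite{MB25}, where a linesearch selects the map as a function of the iterate. Their linesearch is modified so that the selection becomes constant along convergent runs, and they point to more complex branching as an obstacle to the method. In \ADS, the selection need not settle, and uncountably many sequences of steps must be considered. On the negative side, projected gradient descent may converge to a strict saddle with positive probability in the presence of an inequality constraint \cite{NLR}. We are not aware of earlier results on saddle points for tangential/normal switching.

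Let $q$ be the factor by which normal steps contract the violation near a nondegenerate saddle, and let $p$ be the saddle's index. Our contributions are the following.
\begin{enumerate}
\item We show that the switching test conveys at most one bit per normal step. Many tangential steps may separate two normal steps, but, among runs that stay near the saddle, the \emph{parities} of these numbers of steps essentially determine the numbers themselves (Lemma~\ref{parity}).
\item We deduce that the saddle is almost surely avoided if $2q^p\le1$, unless the limiting stepsize takes one of finitely many resonant values, which the usual stepsize bound excludes (Theorem~\ref{avoid}). For $q\le1/2$, this yields convergence to local minimizers.
\item We prove that the threshold $2^{-1/p}$ is sharp for every $p$ (Theorem~\ref{sharp}). For $p=1$, the examples use the normal steps proposed in \cite{GT} and are stable under perturbation.
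\end{enumerate}
Comparing a number of bits with a rate of volume expansion is an idea from the data-rate theorems of control theory \cite{NairEvans,TatiMitt}, and the mechanism of our examples is that of the redundant analog-to-digital converters of \cite{DDGV}. The passage from local to global avoidance follows \cite{MB25}.

Section~\ref{sec:algo} recalls the algorithm and defines $q$. Avoidance is proved in Section~\ref{sec:avoid} and sharpness in Section~\ref{sec:sharp}. An explicit example is given in Section~\ref{sec:num}, and Section~\ref{sec:concl} discusses what remains open.

\medskip\noindent
{\bf Notation:} $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $\sigma_{\min}$ the smallest singular value and $\lambda_{\max}$ the largest eigenvalue. ``Null'' and ``almost every'' refer to Lebesgue measure.

\section{The algorithm and its normal contraction factor}\label{sec:algo}

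We consider the problem
\begin{equation}\label{problem}
\min_{x\in\R^n}f(x)\quad\text{subject to}\quad c(x)=0,
\end{equation}
where $c:\R^n\to\R^m$, $m<n$, has a Jacobian $J(x)$ of full row rank. The least-squares multiplier and the projected gradient are
\[
\widehat\lambda(x)=-\big(J(x)J(x)^T\big)^{-1}J(x)\nabla f(x),
\qquad
g_T(x)=\nabla f(x)+J(x)^T\widehat\lambda(x),
\]
so that $J(x)g_T(x)=0$. We write $c_k$, $J_k$ and $g_{T,k}$ for the values at $x_k$.

\begin{center}\fbox{\parbox{0.95\textwidth}{
{\bf Algorithm 2.1: \ADS\ \cite{GT}}
\begin{description}
\item[Step 0.] Choose $x_0$ and positive constants $\beta,\eta,\varsigma$. Let $\Gamma_0=0$ and $k=0$.
\item[Step 1.] Let $\Gamma_k^+=\Gamma_k+\|g_{T,k}\|^2$ and $\alpha_{T,k}=\eta/\sqrt{\Gamma_k^++\varsigma}$.
\item[Step 2 (tangential).] If
\begin{equation}\label{switch}
\|c_k\|\le\beta\alpha_{T,k}\|g_{T,k}\|,
\end{equation}
let $x_{k+1}=x_k-\alpha_{T,k}g_{T,k}$ and $\Gamma_{k+1}=\Gamma_k^+$.
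\item[Step 3 (normal).] If \eqref{switch} fails, let $x_{k+1}=x_k+s_{N,k}$ and $\Gamma_{k+1}=\Gamma_k$, where $s_{N,k}$ lies in the range of $J_k^T$ and, for fixed $\theta>1$ and $\kappa_{\rm nrm}>0$,
\begin{equation}\label{normal-cond}
\|s_{N,k}\|\le\theta\|c_k\|,\qquad
\tfrac12\|c_{k+1}\|^2\le\tfrac12\|c_k\|^2-\kappa_{\rm nrm}\|J_k^Tc_k\|^2 .
\end{equation}
\item[Step 4.] Replace $k$ by $k+1$ and return to Step 1.
\end{description}}}
\end{center}

Let $x_*$ be critical, that is $g_T(x_*)=0$ and $c(x_*)=0$. Let the columns of $Z$ be an orthonormal basis of the nullspace of $J_*=J(x_*)$, let $W$ be the Hessian at $x_*$ of $x\mapsto f(x)+\widehat\lambda(x_*)^Tc(x)$, and let
\[
H=Z^TWZ .
\]
The point $x_*$ is \emph{nondegenerate} if $H$ is nonsingular. Its \emph{index} $p$ is the number of negative eigenvalues of $H$. A nondegenerate critical point is a strict local minimizer if $p=0$, and we call it a \emph{saddle} if $p\ge1$.

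We study normal steps which, near $x_*$, are given by
\begin{equation}\label{sN}
s_N(x)=-J(x)^TM(x)c(x)
\end{equation}
for some $m\times m$ matrix $M(x)$. To first order, such a step replaces $c$ by $Qc$, where
\[
Q=I-J_*J_*^TM(x_*).
\]
We call $q=\|Q\|$ the \emph{normal contraction factor} at $x_*$.
\begin{itemize}
\item The \emph{regularized Gauss--Newton step}, used in the experiments of \cite{GT}, is
\begin{equation}\label{GN}
s_N=-\gamma J^T(JJ^T+\delta I)^{-1}c .
\end{equation}
We take $\gamma\in\{1,\frac12,\frac14,\ldots\}$ from an Armijo linesearch on $\frac12\|c\|^2$ with constant less than $\frac12$. For $\gamma=1$ we have $Q=\delta(J_*J_*^T+\delta I)^{-1}$. Since $I-Q^2\succeq I-Q\succ0$, the unit step is accepted near $x_*$. Hence
\begin{equation}\label{qGN}
q=\frac{\delta}{\delta+\sigma_{\min}(J_*)^2}.
\end{equation}
\item The damped Newton step $M=\gamma(JJ^T)^{-1}$, with fixed $\gamma\in(0,1]$, has $q=1-\gamma$.
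\item The steepest-descent step $M=\gamma I$ has $q=\|I-\gamma J_*J_*^T\|$.
\end{itemize}

The normal iterations of a run are denoted by $k_0<k_1<\cdots$. The number of tangential steps immediately preceding iteration $k_\nu$ is $t_\nu=k_\nu-k_{\nu-1}-1$, with $k_{-1}=-1$.

\section{Saddle avoidance analysis}\label{sec:avoid}

\subsection{Assumptions}

We say that a map is \emph{nonsingular} if the preimage of every null set is null, and we assume the following.
\begin{description}
\item[A1:] $f$ and $c$ are of class $C^3$, and $\sigma_{\min}(J(x))\ge\sigma_0>0$ for all $x$.
\item[A2:] $s_{N,k}=s_N(x_k)$ for a Borel map $s_N$. Near each critical point, $s_N$ has the form \eqref{sN} with $M$ of class $C^2$ and $q<1$.
\item[A3:] The map $x\mapsto x+s_N(x)$ is nonsingular.
\end{description}
A3 is only used in Section~\ref{sec:global}. By the inverse function theorem, a $C^1$ map whose derivative is invertible almost everywhere is nonsingular (see \cite[Theorem~6]{MB25}). So is any map that agrees, at each point, with one of countably many nonsingular maps.

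\begin{lemma}\label{A3ok}
Suppose A1 holds. Then the step \eqref{GN} satisfies A3 for almost every $\delta>0$. It does so for every $\delta>0$ if $c$ is real analytic and \eqref{problem} is feasible.
\end{lemma}

\begin{proof}
Fix one of the countably many values of $\gamma$ and consider the Jacobian determinant of $x\mapsto x+s_N(x)$. For fixed $x$, it is a rational function of $\delta$ that tends to $1$ as $\delta\to\infty$, and so has finitely many zeros. Fubini's theorem gives the first claim. At a feasible point, the determinant equals $\det(I-\gamma J^T(JJ^T+\delta I)^{-1}J)>0$. If it is analytic in $x$, it thus vanishes only on a null set.
\end{proof}

\subsection{Local runs}

Until the end of Section~\ref{sec:count}, we suppose that A1 and A2 hold. We fix a nondegenerate saddle $x_*$ and a number $\alpha_*>0$ such that $2/\alpha_*$ is not an eigenvalue of $H$, and we set $\bar q=\max[q,2^{-1/p}]$. The symmetric matrix
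\[
\Lambda=I-\alpha_*H
\]
has no eigenvalue of modulus one. There is thus a $\mu>1$ and an orthogonal invariant splitting $\R^{n-m}=E^u\oplus E^s$ such that the eigenvalues of $\Lambda$ have modulus larger than $\mu$ on $E^u$ and smaller than $1/\mu$ on $E^s$. Note that $\dim E^u\ge p$. We write $y=y^u+y^s$ accordingly.

The derivative of
\[
x\mapsto z=(y,c)=\big(Z^Tg_T(x),\,c(x)\big)
\]
at $x_*$ has block rows $Z^TW$ and $J_*$, and is invertible because $H$ is. We use $z$ as a coordinate near $x_*$. The identity $J(x)g_T(x)=0$ gives $g_T(x)=Zy+\cO(\|z\|^2)$. In these coordinates, the tangential step of stepsize $\alpha$ and the normal step are maps $T_\alpha(z)$ and $N(z)$, of class $C^2$ in $(z,\alpha)$, which fix the origin and satisfy
\begin{equation}\label{lin}
DT_\alpha(0)=\begin{pmatrix}I-\alpha H&0\\0&I\end{pmatrix},
\qquad
DN(0)=\begin{pmatrix}I&B\\0&Q\end{pmatrix},
\qquad B=-Z^TWJ_*^TM(x_*).
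\end{equation}

A run, with any value of $\varsigma>0$, is called \emph{$r$-local} if it stays in the coordinate neighbourhood and
\[
\|z_k\|\le r\quad\text{and}\quad|\alpha_{T,k}-\alpha_*|\le r\quad\text{for all }k\ge0 .
\]
In this part of the analysis, $r$ is sufficiently small, and the constants in $\cO(\cdot)$ do not depend on $r$, on the runs, or on any index. Let $\tau_k=\|c_k\|/(\beta\alpha_*)$. By \eqref{switch} and \eqref{lin}, a tangential iteration of an $r$-local run satisfies
\begin{equation}\label{Tstep}
\tau_k\le(1+\cO(r))\|y_k\|,\qquad
y_{k+1}=\Lambda y_k+\cO(r\|y_k\|),\qquad
c_{k+1}=c_k+\cO(\|y_k\|^2),
\end{equation}
and a normal iteration satisfies $\tau_k>0$ and
\begin{equation}\label{Nstep}
\|y_k\|\le(1+\cO(r))\tau_k,\qquad
y_{k+1}=y_k+Bc_k+\cO(\|c_k\|^2),\qquad
c_{k+1}=Qc_k+\cO(\|c_k\|^2).
\end{equation}
We first show that local runs converge, at a rate set by the normal steps.

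\begin{lemma}\label{decay}
Every $r$-local run satisfies, for all $k$,
\begin{equation}\label{summable}
\sum_{j\ge k}\|z_j\|=\cO\big(\|y_k^s\|+\|c_k\|\big),
\end{equation}
and, whenever $k_{\nu+\ell}$ exists,
\begin{equation}\label{rate}
\|z_{k_{\nu+\ell}}\|=\cO\big(\bar q^{\,\ell}\,\|z_{k_\nu}\|\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $k_+$ be the first normal iteration with $k_+\ge k$. If there is none, set $k_+=\infty$ and $z_\infty=0$. Let $k\le j<k_+$. If $\|y_j^u\|\ge\|y_j^s\|$, then \eqref{Tstep} gives $\|y_{j+1}^u\|\ge\mu\|y_j^u\|\ge\|y_{j+1}^s\|$. Otherwise it gives $\|y_{j+1}^s\|\le\|y_j^s\|/\mu$. The indices $j$ therefore split into an initial and a final segment, possibly empty, on which respectively
\[
\|y_j\|\le\sqrt2\,\mu^{k-j}\|y_k^s\|
\qquad\text{and}\qquad
\|y_j\|\le\sqrt2\,\mu^{j-k_+}\|y_{k_+}\| .
\]
(If $k_+=\infty$, boundedness forces $y_j=0$ on the final segment.) The first inequalities in \eqref{Tstep} and \eqref{Nstep} then yield
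\[
\Sigma:=\sum_{j=k}^{k_+}\|z_j\|=\cO\big(\|y_k^s\|+\|c_{k_+}\|\big).
\]
If $k_+$ is finite, \eqref{Tstep} shows that $\|c_{k_+}-c_k\|$ is both $\cO(r\Sigma)$ and $\cO(\Sigma^2)$. By the first of these bounds, we have in all cases
\begin{equation}\label{block}
\Sigma=\cO\big(\|y_k^s\|+\|c_k\|\big).
\end{equation}
The second bound with $k=k_\nu+1$, together with \eqref{Nstep} and \eqref{block}, gives
\[
\|c_{k_{\nu+1}}\|\le\bar q\,\|c_{k_\nu}\|\big(1+\cO(\|c_{k_\nu}\|)\big).
\]
Thus $\|c_{k_\nu}\|$ decreases geometrically, with ratio at most $(1+\bar q)/2$, and the products of the factors $1+\cO(\|c_{k_\nu}\|)$ are bounded. This proves \eqref{rate}, because $\|z_{k_\nu}\|=\cO(\|c_{k_\nu}\|)$. Summing \eqref{block} over successive blocks of iterations gives \eqref{summable}.
\end{proof}

\subsection{Runs with the same steps}

Two $r$-local runs $\{z_k\}$ and $\{z_k'\}$ are called \emph{companions} if they use the same $\varsigma$ and $z_0-z_0'\in E^u\times\{0\}$. A cone argument of classical type shows that companions move apart for as long as the test treats them alike.

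\begin{lemma}\label{cone}
Suppose two companions take steps of the same type at each of the iterations $0,\ldots,k-1$, and that $t$ of these are tangential. Then
\begin{equation}\label{cone-eq}
\|z_k-z_k'\|\ge\tfrac12\mu^t\|z_0-z_0'\|
\quad\text{and}\quad
\|(y_k-y_k')^s\|+\|c_k-c_k'\|=\cO\big(r\|z_k-z_k'\|\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $\omega_j=\|z_j\|+\|z_j'\|$ and $D_j=\max_{i\le j}\|z_i-z_i'\|$. By \eqref{summable}, $\sum_j\omega_j=\cO(r)$. For $j<k$, the sums defining $\Gamma_j^+$ in the two runs involve the same iterations, so that $|\alpha_{T,j}-\alpha_{T,j}'|=\cO(D_j)$. Hence $z_{j+1}-z_{j+1}'$ is the image of $z_j-z_j'$ by $DT_{\alpha_{T,j}}(0)$ or $DN(0)$, up to an error $\cO(\omega_jD_j)$. Define $\kappa_B=1+\|B\|/(1-q)$ and
\[
U_j=\|(y_j-y_j')^u\|-\kappa_B\|c_j-c_j'\|,
\qquad
S_j=\|(y_j-y_j')^s\|+\kappa_B\|c_j-c_j'\| .
\]
Then $\|z_j-z_j'\|\le U_j+2S_j$. Since $\|B\|+q\kappa_B\le\kappa_B$, there is a constant $\kappa$ such that
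\[
U_{j+1}\ge\mu_jU_j-\kappa\omega_jD_j,
\qquad
S_{j+1}\le S_j+\kappa\omega_jD_j,
\]
where $\mu_j=\mu$ for a tangential iteration and $\mu_j=1$ for a normal one. We may assume that $12\kappa\sum_j\omega_j\le1$.

We claim that $S_j\le U_j$ and $D_j\le6U_j$ for $j\le k$. This holds for $j=0$, where $S_0=0$ and $U_0=D_0$. If it holds up to $j<k$, then $U_{i+1}\ge\mu_i(1-6\kappa\omega_i)U_i$ for $i\le j$. Consequently
\begin{equation}\label{US}
U_{j+1}\ge\tfrac12\mu_i\cdots\mu_j\,U_i\quad(i\le j),
\qquad
S_{j+1}\le12\kappa\Big(\sum_i\omega_i\Big)U_{j+1}\le U_{j+1}.
\end{equation}
Thus $\|z_i-z_i'\|\le3U_i\le6U_{j+1}$ for all $i\le j+1$, which proves the claim. The bounds \eqref{cone-eq} follow from \eqref{US} and $U_k\le\|z_k-z_k'\|$.
\end{proof}

\subsection{Runs with the same parities}

We next consider what happens after the test has separated two companions. We measure their difference with the indefinite form
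\[
V(y)=y^T(I-\Lambda^2)^{-1}y,
\]
which is negative on $E^u$ and positive on $E^s$. Such forms are a classical tool for hyperbolic maps \cite{Lewo}. This one is useful here because it also behaves well when one run takes \emph{two} tangential steps while the other stands still.

\begin{lemma}\label{algebra}
Let $\kappa_\Lambda=\sigma_{\min}(I-\Lambda^2)^2>0$. Then, for all $y$ and $y'$,
\begin{align}
V(\Lambda y-\Lambda y')&\le V(y-y'),\label{V1}\\
V(\Lambda^2y-y')&\le V(y-y')-\big(\|y\|-\|\Lambda y\|\big)^2+2\|y\|\big(\|y'\|-\|\Lambda y\|\big),\label{V2}\\
\|y\|^2-\|\Lambda y\|^2&\ge\kappa_\Lambda\|y\|^2+\|\Lambda y\|^2-\|\Lambda^2y\|^2.\label{V3}
\end{align}
\end{lemma}

\begin{proof}
The identity $V(\Lambda y)=V(y)-\|y\|^2$ gives \eqref{V1}. Writing $\Lambda^2y-y'=(y-y')-(I-\Lambda^2)y$, we obtain
\[
V(\Lambda^2y-y')=V(y-y')-\|y\|^2+2y^Ty'-\|\Lambda y\|^2,
\]
and \eqref{V2} follows from the Cauchy--Schwarz inequality. Finally, \eqref{V3} results from $\|y\|^2-2\|\Lambda y\|^2+\|\Lambda^2y\|^2=\|(I-\Lambda^2)y\|^2$.
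\end{proof}

The switching test controls the last term of \eqref{V2}: if a tangential step is taken at $\Lambda y$ but refused at $y'$, for the same violation, then $\|y'\|\le\|\Lambda y\|$ to first order. This leads to our main lemma.

\begin{lemma}\label{parity}
There is an integer $\ell$ with the following property for all sufficiently small $r$. Suppose two companions take infinitely many normal steps, and that $t_i\equiv t_i'\pmod 2$ for all $i\le\nu+\ell$. Then $t_i=t_i'$ for all $i\le\nu$.
\end{lemma}

\begin{proof}
Suppose not. After decreasing $\nu$ and exchanging the runs if necessary, we have $t_i=t_i'$ for $i<\nu$ and $t_\nu\ge t_\nu'+2$. Let $k=k_\nu'$ and $\Delta=\tau_k'>0$. The two runs take steps of the same type before iteration $k$, and $\|z_k'\|=\cO(\Delta)$ by \eqref{Nstep}. From \eqref{summable} and \eqref{cone-eq},
\[
\|z_k\|=\cO\big(\|y_k^s\|+\|c_k\|\big)=\cO\big(\Delta+r\|z_k\|\big),
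\]
so that $\|z_k\|=\cO(\Delta)$. Using \eqref{summable} and \eqref{cone-eq} again, and the fact that $V\le0$ on $E^u$, we deduce that
\begin{equation}\label{start}
\sum_{j\ge k}\big(\|z_j\|+\|z_j'\|\big)=\cO(\Delta),
\qquad
\|c_k-c_k'\|=\cO(r\Delta),
\qquad
V(y_k-y_k')\le\cO(r\Delta^2).
\end{equation}

We now pair iteration $i$ of the first run with iteration $j$ of the second, starting from $(i,j)=(k,k)$. If the two iterations have the same type, we increase both indices by one. Otherwise we increase by two the index of the tangential iteration, and call this a \emph{double move}. By the parity assumption, both steps of a double move are tangential, and the process reaches $(k_{\nu+\ell},k_{\nu+\ell}')$, where we stop. Each move multiplies $c_i-c_j'$ by $I$ or by $Q$, up to the quadratic errors in \eqref{Tstep} and \eqref{Nstep}. Hence, by \eqref{start},
\begin{equation}\label{sametau}
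\|c_i-c_j'\|=\cO(r\Delta)\quad\text{for all pairs }(i,j).
\end{equation}

Consider the effect of a move on $V(y_i-y_j')$, recalling that $|V(a)-V(b)|=\cO\big(\|a-b\|(\|a\|+\|b\|)\big)$ and that all iterates involved are $\cO(\Delta)$.
\begin{itemize}
\item If both steps are tangential, \eqref{Tstep} and \eqref{V1} show that $V$ increases by at most $\cO\big(r\Delta(\|z_i\|+\|z_j'\|)\big)$.
\item If both are normal, $y_i-y_j'$ changes by $\cO(r\Delta)$ because of \eqref{Nstep} and \eqref{sametau}, and the same bound holds.
\item For a double move, say of the first run, iteration $j$ is normal and iteration $i+1$ is tangential. Therefore
\[
\|y_j'\|\le\tau_j'+\cO(r\Delta)\le\tau_{i+1}+\cO(r\Delta)\le\|\Lambda y_i\|+\cO(r\Delta).
\]
Since $y_{i+2}=\Lambda^2y_i+\cO(r\|y_i\|)$, \eqref{V2} shows that the change in $V$ is at most
\begin{equation}\label{double}
-\big(\|y_i\|-\|\Lambda y_i\|\big)^2+\cO(r\Delta\|z_i\|).
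\end{equation}
Double moves of the second run are symmetric, as $V$ is even.
\end{itemize}
Each error term involves only the iterates being left, so by \eqref{start} the errors add up to $\cO(r\Delta^2)$, whatever the value of $\ell$.

One double move gives a definite decrease, namely that from $(i,j)=(k_\nu-2,k)$. Here iteration $i+2$ is normal and iteration $i+1$ is tangential, so \eqref{Tstep} and \eqref{Nstep} give $\|\Lambda^2y_i\|\le\|\Lambda y_i\|+\cO(r\|y_i\|)$. Then \eqref{V3} implies $\|y_i\|^2-\|\Lambda y_i\|^2\ge\frac12\kappa_\Lambda\|y_i\|^2$. Moreover $\|y_i\|\ge\Delta/2$ by \eqref{Tstep} and \eqref{sametau}. Hence
\[
\|y_i\|-\|\Lambda y_i\|\ge\tfrac14\kappa_\Lambda\|y_i\|\ge\tfrac18\kappa_\Lambda\Delta .
\]
Inserting this in \eqref{double} and summing over all moves, we obtain
\[
V\big(y_{k_{\nu+\ell}}-y_{k_{\nu+\ell}'}'\big)\le-\tfrac1{64}\kappa_\Lambda^2\Delta^2+\cO(r\Delta^2).
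\]
By \eqref{rate}, however, the left-hand side is $\cO(\bar q^{\,2\ell}\Delta^2)$ in absolute value. This is impossible if $\ell$ is large and $r$ is small.
\end{proof}

\subsection{Counting argument}\label{sec:count}

Each normal step thus at most doubles the number of possible histories, while it shrinks the admissible volume of unstable perturbations by a factor $\bar q^{\,p}$ or better.

\begin{lemma}\label{local}
Suppose $2q^p\le1$. Then, for $r$ sufficiently small, the set of pairs $(x_0,\varsigma)$ that generate an $r$-local run is null.
\end{lemma}

\begin{proof}
The set is Borel. By Fubini's theorem, it suffices to fix $\varsigma$ and an affine subspace parallel to $E^u\times\{0\}$, and to show that the points $z_0$ of this subspace that generate $r$-local runs have zero $d$-dimensional measure, where $d=\dim E^u\ge p$. These runs are pairwise companions, and they converge to the origin by \eqref{summable}. Lemma~\ref{cone} then shows that each infinite sequence of step types occurs for at most one $z_0$. Hence only countably many $z_0$ give finitely many steps of one of the two types. Let $\mathcal E$ be the set of the other starting points.

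For integers $t$ and $\nu$, let $\mathcal E_{t,\nu}$ be the subset of $\mathcal E$ on which $t_0+\cdots+t_\nu\ge t$. Split it into $2^{\nu+\ell+1}$ classes according to the parities of $t_0,\ldots,t_{\nu+\ell}$. By Lemma~\ref{parity}, the runs of one class take steps of the same type up to iteration $k_\nu$. By \eqref{cone-eq} and \eqref{rate}, each class has diameter $\cO(\mu^{-t}\bar q^{\,\nu})$. Since $2\bar q^{\,d}\le1$, the measure of $\mathcal E_{t,\nu}$ is
\[
\cO\big(2^{\nu+\ell}\,\bar q^{\,\nu d}\,\mu^{-td}\big)=\cO\big(2^\ell\mu^{-t}\big).
\]
The sets $\mathcal E_{t,\nu}$ increase to $\mathcal E$ as $\nu\to\infty$, so the same bound holds for $\mathcal E$. We conclude by letting $t\to\infty$.
\end{proof}

\subsection{Global avoidance}\label{sec:global}

To use Lemma~\ref{local}, we need the stepsizes to have a positive limit. This is a local version of \cite[Lemma~3.8]{GT}.

\begin{lemma}\label{Gamma}
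Suppose A1 and A2 hold and that $\{x_k\}$ converges to a critical point. Then $\alpha_{T,k}$ converges to some $\alpha_\infty>0$.
\end{lemma}

\begin{proof}
Since $g_{T,k}\to0$, it is enough to show that the nondecreasing sequence $\{\Gamma_k\}$ is bounded. For large $k$, a normal step changes $f$ by $\cO(\|c_k\|)$ and decreases $\|c\|$ by at least $\frac12(1-q)\|c_k\|$. It therefore does not increase $\phi=f+\rho\|c\|$ if $\rho$ is large enough. A tangential step changes $\phi$ by $-\alpha_{T,k}(1+\cO(\alpha_{T,k}))\|g_{T,k}\|^2$. If $\Gamma_k\to\infty$, then $\alpha_{T,k}\to0$, and for all large $k$
\[
\phi(x_{k+1})-\phi(x_k)\le-\frac{\eta\,(\Gamma_{k+1}-\Gamma_k)}{2\sqrt{\Gamma_{k+1}+\varsigma}}
\le-\frac\eta2\Big(\sqrt{\Gamma_{k+1}+\varsigma}-\sqrt{\Gamma_k+\varsigma}\Big).
\]
Thus $\phi(x_k)\to-\infty$, contradicting the convergence of $\{x_k\}$.
\end{proof}

\begin{theorem}\label{avoid}
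Suppose A1--A3 hold, and fix $\beta$ and $\eta$. Then the following is true for almost every $(x_0,\varsigma)\in\R^n\times(0,\infty)$. If \ADS\ converges to a nondegenerate saddle at which
\begin{equation}\label{threshold}
2q^p\le1,
\end{equation}
then $2/\alpha_\infty$ is an eigenvalue of $H$. In particular, \ADS\ converges to no nondegenerate saddle satisfying \eqref{threshold} and
\begin{equation}\label{stepsize}
\frac{\eta}{\sqrt\varsigma}\,\lambda_{\max}(H)<2 .
\end{equation}
\end{theorem}

\begin{proof}
Let $F$ be the map that sends $(x_k,\Gamma_k+\varsigma)$ to $(x_{k+1},\Gamma_{k+1}+\varsigma)$. Its normal branch is nonsingular by A3 and Fubini's theorem. Its tangential branch is the diffeomorphism $(x,a)\mapsto(x,a+\|g_T(x)\|^2)$ followed by $(x,a)\mapsto(x-\eta a^{-1/2}g_T(x),a)$. The Jacobian determinant of the latter is $\det(I-\eta a^{-1/2}Dg_T(x))$, which vanishes for only finitely many $a$ when $x$ is fixed. Hence $F$ is nonsingular.

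Nondegenerate saddles are isolated, and so form a countable set. For each of those satisfying \eqref{threshold}, cover the positive numbers $\alpha$ such that $2/\alpha$ is not an eigenvalue of $H$ by countably many intervals $(\alpha_*-r,\alpha_*+r)$, with $r$ given by Lemma~\ref{local}. Let $\mathcal N$ be the union of the corresponding null sets. Suppose that a run converges to such a saddle and that $2/\alpha_\infty$ is not an eigenvalue of $H$. Its tail from iteration $K$ is the run generated by $(x_K,\Gamma_K+\varsigma)$, and this pair belongs to $\mathcal N$ for large $K$. Thus $(x_0,\varsigma)$ lies in the null set $\bigcup_KF^{-K}(\mathcal N)$. The last claim follows from $\alpha_\infty\le\eta/\sqrt\varsigma$.
\end{proof}

\begin{corollary}\label{minimizer}
Suppose A1--A3 and the assumptions of \cite[Section~3.1]{GT} hold, and that all critical points are nondegenerate with $q\le1/2$. Then, for almost every $(x_0,\varsigma)$ such that \eqref{stepsize} holds at all saddles, the iterates either are unbounded or converge to a strict local minimizer.
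\end{corollary}

\begin{proof}
Lemmas~3.8 and~3.9 of \cite{GT} state that $\{\Gamma_k\}$ is bounded and that $\sum_\nu(\|g_{T,k_\nu}\|+\|c_{k_\nu}\|)$ is finite. With \eqref{switch} and \eqref{normal-cond}, this shows that $g_{T,k}$, $c_k$ and $x_{k+1}-x_k$ tend to zero. The limit set of a bounded run is then connected and made of isolated critical points, so the run converges. Theorem~\ref{avoid} excludes saddles.
\end{proof}

\section{Sharpness of the threshold}\label{sec:sharp}

\subsection{A scale-free model}

Let $\beta,\eta,\varsigma,\sigma>0$ be given and let $\alpha=\eta/\sqrt\varsigma$. Our examples are built from a number $\xi\in(0,1)$, a diagonal matrix $\Lambda$ of order $p+1$ with no eigenvalue equal to one, and two $m$-periodic sequences $h_\nu>0$ and $b_\nu\in\R^{p+1}$. Denoting by $e_\nu$ the coordinate vectors of $\R^m$, indexed modulo $m$, we define $H$, $Q$ and $B$ by
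\begin{equation}\label{HQB}
H=\frac{I-\Lambda}{\alpha},\qquad
Q(h_\nu e_\nu)=\xi h_{\nu+1}e_{\nu+1},\qquad
B(h_\nu e_\nu)=\frac{b_\nu}{\beta\alpha}.
\end{equation}
Then $Q^m=\xi^mI$ and $q=\xi\max_\nu h_{\nu+1}/h_\nu$. For $x=(u,v)\in\R^{p+1}\times\R^m$, we set
\begin{equation}\label{example}
c(x)=\sigma v,\qquad
f(x)=\tfrac12u^THu+u^TB(Q-I)^{-1}c(x),\qquad
M=\sigma^{-2}(I-Q).
\end{equation}
The origin is a nondegenerate critical point, $y=Hu+B(Q-I)^{-1}c$, and the two steps are exactly the linear maps of \eqref{lin}. If $q<1$, the normal step satisfies \eqref{normal-cond} with any $\theta\ge2/\sigma$ and $\kappa_{\rm nrm}=(1-q^2)/(2\sigma^2)$, and A1--A3 hold.

Suppose for a moment that $c_0=\Delta h_0e_0$ with $\Delta>0$, and that the stepsize is frozen at $\alpha$. After $\nu$ normal steps we have $c=\Delta\xi^\nu h_\nu e_\nu$, and the rescaled gradient $w=\beta\alpha y/(\Delta\xi^\nu)$ follows the model
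\begin{equation}\label{model}
\sT:\ (w,\nu)\mapsto(\Lambda w,\nu)\ \text{ if }\|w\|\ge h_\nu,
\qquad
\sN:\ (w,\nu)\mapsto\Big(\frac{w+b_\nu}{\xi},\,\nu+1\Big)\ \text{ if }\|w\|\le h_\nu .
\end{equation}
In the model, we allow both steps in case of a tie. A \emph{round} is one of the two sequences of steps \NTT\ and \TN, read from left to right. A \emph{trap} is an $m$-periodic sequence of nonempty compact sets $R_\nu$ such that every allowed sequence of steps from $(w,\nu)$, with $w\in R_\nu$, begins with a round that leads into the interior of $R_{\nu+1}$.

\begin{lemma}\label{transfer}
Suppose $q<1$ and that \eqref{model} has a trap. Then there is a nonempty open set of starting points from which \ADS, applied to \eqref{example} with any parameters close enough to $\beta,\eta,\varsigma$, converges to the origin. The set can be chosen so that the iterates stay in any prescribed neighbourhood of the origin. If $m=1$, the same holds at a critical point of any problem satisfying A1 and A2 whose matrices $H$, $Q$, $B$ are close enough to \eqref{HQB}.
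\end{lemma}

\begin{proof}
The defining property of a trap survives sufficiently small errors in the tests and in the steps. Otherwise there would be counterexamples with errors tending to zero. We could extract a subsequence with the same $\nu$ modulo $m$, the same first three step types and convergent starting points, and its limit would be an allowed sequence contradicting the definition.

Let $r$ and $\Delta$ be small, let the parameters be within $r$ of their nominal values, and consider the open set of starting points such that $\|c_0-\Delta h_0e_0\|<r\Delta$ and $\beta\alpha y_0/\Delta\in\operatorname{int}R_0$. Since $Q^m=\xi^mI$, we have $c=\Delta\xi^\nu(h_\nu e_\nu+\cO(r))$ after $\nu$ normal steps. As long as the run has proceeded by rounds through the sets $R_\nu$, the vector $w=\beta\alpha y/(\Delta\xi^\nu)$ is bounded, up to and including the next three steps. Therefore $\Gamma_k^+=\cO(\Delta^2\sum_\nu\xi^{2\nu})=\cO(\Delta^2)$, and $w$ follows \eqref{model} with errors $\cO(r+\Delta^2)$. By induction, the run proceeds by rounds forever, and $z_k=\cO(\Delta\xi^\nu)\to0$.

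For $m=1$ and a problem whose matrices are within $r$ of \eqref{HQB}, take $0<c_0<\Delta$ and use $w=\beta\alpha h_0y/c$ instead. While $w$ is bounded, we have $\|z\|=\cO(c)$. By \eqref{lin}, each round then multiplies $c$ by $\xi+\cO(r+\Delta)$, and $w$ follows \eqref{model} with errors $\cO(r+\Delta)$. The same induction applies.
\end{proof}

\subsection{Construction of a trap}

The idea is as follows. When the unstable component is too large, the test triggers a tangential step, which makes it larger still. But this step also flips the sign of a stable component, and this suppresses the two tangential steps that would have followed the next normal step. The net effect is one tangential step fewer, which is the correction needed.

\begin{lemma}\label{trap}
Suppose $\xi<1$ and $2\xi^p>1$. Then there is a model \eqref{model} having a trap, with
\[
\Lambda=\operatorname{diag}(1+\epsilon,\ldots,1+\epsilon,-\varrho),\qquad\epsilon,\varrho\in(0,1),
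\]
and with all $h_\nu$ as close to $1$ as desired. If $p=1$, one may take $m=1$.
\end{lemma}

\begin{proof}
Write $w=(w^u,w^s)\in\R^p\times\R$, and similarly $b_\nu=(b_\nu^u,b_\nu^s)$.

\emph{The stable component.} Let $\varrho$ be the positive root of $\varrho^2=\xi(1-\varrho)$. Since $\xi>1/2$, we have $\varrho<\xi$. Set $b_\nu^s=\xi+\varrho$. As $\varrho^2(1+\xi+\varrho)=\xi$, the two rounds act on $w^s=1$ by
\[
\NTT:\ 1\mapsto\varrho^{-2}\mapsto-\varrho^{-1}\mapsto1,
\qquad
\TN:\ 1\mapsto-\varrho\mapsto1 .
\]
They multiply $w^s-1$ by $\varrho^2/\xi$ and $-\varrho/\xi$ respectively, and both factors have modulus less than one. The intermediate values have modulus larger than one for \NTT\ and smaller than one for \TN. Hence every allowed sequence begins with a round, provided that $w$ is close to $(0,1)$, the $b_\nu^u$ are small and the $h_\nu$ are close to $1$.

\emph{The schedule.} To each $\nu$ we attach an active coordinate $i(\nu)\in\{1,\ldots,p\}$ and a label, free or forced. If $p=1$, let $m=1$ and $\chi=\xi$, and let every $\nu$ be free. If $p>1$, choose $\ell$ such that $2^{\ell-1}\xi^{p\ell}>1$, and let $m=p\ell$. Divide each period into $p$ groups of $\ell$ consecutive indices and let $i(\nu)$ be the number of the group. The last index of each group is forced and the others are free. By the choice of $\ell$, there are $\chi>1/2$ and $\omega>1$ such that $\chi^{\ell-1}\omega^{m-\ell+1}=\xi^m$. In both cases, the recurrence
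\[
\xi\,d_{\nu+1,i}=\begin{cases}\chi\,d_{\nu,i}&\text{if $\nu$ is free and $i=i(\nu)$},\\ \omega\,d_{\nu,i}&\text{otherwise},\end{cases}
\]
started from small positive numbers $d_{0,i}$, defines $m$-periodic sequences. Let $a_\nu\in\R^p$ have $d_{\nu,i(\nu)}/(2\chi-1)$ in position $i(\nu)$ and zeros elsewhere. Then $\xi a_{\nu+1}=\chi a_\nu$ for free $\nu$. Define
\begin{align*}
b_\nu^u&=\xi a_{\nu+1}-a_\nu-\epsilon(\chi+\tfrac12)a_\nu, & h_\nu^2&=1+\|a_\nu\|^2 &&\text{if $\nu$ is free},\\
b_\nu^u&=\xi a_{\nu+1}-a_\nu-\epsilon a_\nu, & h_\nu^2&=1 &&\text{if $\nu$ is forced},
\end{align*}
and
\[
R_\nu=\big\{(a_\nu+\epsilon\zeta,\,w^s)\ :\ |\zeta_i|\le d_{\nu,i}\text{ for all }i,\ \ |w^s-1|\le\epsilon^2\big\}.
\]
We fix the $d_{0,i}$ small enough for the proviso above and for the required bound on the $h_\nu$, and then let $\epsilon$ tend to zero.

\emph{The unstable components.} For $w\in R_\nu$,
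\begin{equation}\label{sense}
\|w\|^2=1+\|a_\nu\|^2+2\epsilon\,a_\nu^T\zeta+\cO(\epsilon^2).
\end{equation}
Write $a_{\nu+1}+\epsilon\zeta^+$ for the value of $w^u$ after the round. If $\nu$ is forced, then $\|w\|>h_\nu$, the round is \TN, and $\xi\zeta^+=\zeta+\cO(\epsilon)$. If $\nu$ is free, substitution in \eqref{model} gives
\[
\xi\zeta^+=\zeta-(\chi-\tfrac12)a_\nu+\cO(\epsilon)\ \text{ for \TN},
\qquad
\xi\zeta^+=\zeta+(\chi-\tfrac12)a_\nu+\cO(\epsilon)\ \text{ for \NTT}.
\]
Let $i=i(\nu)$. By \eqref{sense}, \TN\ is allowed only if $\zeta_i\ge-\cO(\epsilon)$, and \NTT\ only if $\zeta_i\le\cO(\epsilon)$. Since the nonzero entry of $(\chi-\frac12)a_\nu$ is $\frac12d_{\nu,i}$, we obtain in both cases
\[
\xi|\zeta_i^+|\le\tfrac12d_{\nu,i}+\cO(\epsilon)<\chi\,d_{\nu,i}=\xi\,d_{\nu+1,i}.
\]
For the other coordinates $j$, and for all coordinates if $\nu$ is forced, we have $\xi|\zeta_j^+|\le d_{\nu,j}+\cO(\epsilon)<\omega\,d_{\nu,j}=\xi\,d_{\nu+1,j}$. The round therefore ends in the interior of $R_{\nu+1}$.
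\end{proof}

\begin{theorem}\label{sharp}
Let $\beta,\eta,\varsigma,\sigma>0$ be given.
\begin{enumerate}
\item[(i)] For every $q\in(\frac12,1)$, there is a quadratic function $f$ on $\R^3$ such that \eqref{problem} with $c(x)=\sigma x_3$ has a nondegenerate saddle of index one with the following property. With any normal step satisfying A2 and $Q=q$, \ADS\ converges to this saddle from a nonempty open set of starting points. Among problems satisfying A1 and A2, such an attracting saddle persists under $C^2$-small changes of $f$ and $c$ and uniformly small changes of $M$.
\item[(ii)] For every $p\ge1$ and $q_+>2^{-1/p}$, there are a quadratic objective, linear constraints and a normal step satisfying A1--A3 with $q\le q_+$, such that \ADS\ converges to a nondegenerate saddle of index $p$ from a nonempty open set of starting points.
\end{enumerate}
In both cases \eqref{stepsize} holds, and the same open set serves for all nearby values of $\beta$, $\eta$ and $\varsigma$.
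\end{theorem}

\begin{proof}
Apply Lemmas~\ref{trap} and~\ref{transfer}. For (i), take $p=m=1$ and $\xi=q$. By the implicit function theorem, the critical point persists under the stated perturbations, and $H$, $Q$, $B$ vary continuously for a continuous choice of $Z$. For (ii), take $2^{-1/p}<\xi<\min[q_+,1]$, and take the $h_\nu$ so close to $1$ that $q<\min[q_+,1]$. In both cases $\alpha H=\operatorname{diag}(-\epsilon,\ldots,-\epsilon,1+\varrho)$, which has index $p$ and largest eigenvalue less than $2$.
\end{proof}

Multiplying $f$ by a smooth cutoff function equal to one near the origin makes these examples satisfy all the assumptions of \cite{GT}. Combining \eqref{qGN}, Lemma~\ref{A3ok} and the two theorems also locates the threshold for the regularized Gauss--Newton step on problems satisfying A1. For almost every $\delta\in(0,\sigma_0^2]$, and for every such $\delta$ if $c$ is analytic, all nondegenerate saddles satisfying \eqref{stepsize} are almost surely avoided. For every $\delta>\sigma_0^2$, this fails on some problem with $c(x)=\sigma_0x_3$.

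\section{Numerical illustration}\label{sec:num}

The following instance can be checked by hand. Take
\[
f(x)=-\tfrac1{10}x_1^2+\tfrac45x_2^2+2x_1x_3-12x_2x_3,\qquad c(x)=x_3,
\]
with $\beta=\eta=\varsigma=1$ and the step \eqref{GN} with $\delta=9$, so that $q=0.9$. The origin is a saddle of index one. With $w=y/c$, the model \eqref{model} reads
\[
\sT:\ w\mapsto(1.2\,w_1,\,-0.6\,w_2)\ \text{ if }\|w\|\ge1,
\qquad
\sN:\ w\mapsto\frac{(w_1-0.2,\,w_2+1.2)}{0.9}\ \text{ if }\|w\|\le1 .
\]
The rectangle $R=[0.56,0.65]\times[0.799,0.801]$ is a trap.
\begin{enumerate}
\item If \sN\ is allowed at $w\in R$, then $w_1\le0.602$. The next two values of $|w_2|$ exceed $1.3$, so the round is \NTT. It maps $w_1$ to $1.6(w_1-0.2)\in[0.576,0.644]$ and multiplies $w_2-0.8$ by $2/5$.
\item If \sT\ is allowed, then $w_1\ge0.598$. The next value of $\|w\|^2$ is below $0.84$, so the round is \TN. It maps $w_1$ to $(12w_1-2)/9\in[0.575,0.645]$ and multiplies $w_2-0.8$ by $-2/3$.
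\end{enumerate}
By the proof of Lemma~\ref{transfer}, \ADS\ converges to the saddle from every sufficiently small starting point in an open cone around the direction $(7,8,1)$, for which $w=(0.6,0.8)$. Table~\ref{tab} shows an orbit of the model. Both rounds expand differences in $w_1$, by $8/5$ and $4/3$, and $w_1$ stays bounded only because their order depends on the iterate.

\begin{table}[ht]\centering
\begin{tabular}{|l|cccccccc|}
\hline
$\nu$&0&1&2&3&4&5&6&7\\
\hline
$w_1$&0.5800&0.6080&0.5884&0.6215&0.6065&0.5864&0.6182&0.6021\\
round&\NTT&\TN&\NTT&\TN&\TN&\NTT&\TN&\TN\\
\hline
\end{tabular}
\caption{\label{tab}The model started at $w=(0.58,0.8)$. Each round multiplies $c$ by $0.9$.}
\end{table}

\section{Conclusions and perspectives}\label{sec:concl}

The accuracy of the normal step only affects the constants in the first-order complexity bound for \ADS, but we have shown that it decides whether the algorithm can be attracted by a saddle. The switching test supplies at most one bit per normal step, and can supply that much, while holding the iterates at a saddle of index $p$ requires more than $p\log_2(1/q)$. Under A1--A3 and the usual stepsize bound, normal steps that halve the violation thus exclude all nondegenerate saddles, and no weaker contraction does so on all problems.

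Some cases are not settled. Theorem~\ref{avoid} says nothing about degenerate saddles. When \eqref{stepsize} fails, it does not exclude runs for which $2/\alpha_\infty$ is exactly an eigenvalue of $H$. The pure Newton step ($\delta=0$) may violate A3, in which case only the local statement of Lemma~\ref{local} is available. Our examples of index $p\ge2$ use a nonsymmetric matrix $M$, and the threshold for \eqref{GN} at such saddles might be larger than $2^{-1/p}$. It would also be interesting to know whether a similar threshold governs the switching method of \cite{BGMT} for inequality constraints.

{\footnotesize
\begin{thebibliography}{99}

\bibitem{Anto} K. Antonakopoulos, P. Mertikopoulos, G. Piliouras and X. Wang. AdaGrad avoids saddle points. In \emph{Proceedings of the 39th International Conference on Machine Learning}, 2022.

\bibitem{BGMT} S. Bellavia, S. Gratton, B. Morini and Ph. L. Toint. An objective-function-free algorithm for general smooth constrained optimization. arXiv:2602.11770, 2026.

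\bibitem{Chen} Z. Chen, Y. Li and Z. Li. Randomized coordinate gradient descent almost surely escapes strict saddle points. arXiv:2508.07535, 2025.

\bibitem{DDGV} I. Daubechies, R. A. DeVore, C. S. G\"unt\"urk and V. A. Vaishampayan. A/D conversion with imperfect quantizers. \emph{IEEE Transactions on Information Theory}, 52:874--885, 2006.

\bibitem{GoulToin10} N. I. M. Gould and Ph. L. Toint. Nonlinear programming without a penalty function or a filter. \emph{Mathematical Programming}, 122:155--196, 2010.

\bibitem{GT} S. Gratton and Ph. L. Toint. {\sf ADSWITCH}: a simple first-order algorithm for full-rank equality-constrained optimization. arXiv:2510.16390, 2025 (version of 29 September 2026).

\bibitem{GT26} S. Gratton and Ph. L. Toint. An objective-function-free algorithm for nonconvex stochastic optimization with deterministic equality and inequality constraints. arXiv:2603.29685, 2026.

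\bibitem{Lee} J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan and B. Recht. First-order methods almost always avoid strict saddle points. \emph{Mathematical Programming}, 176:311--337, 2019.

\bibitem{Lewo} J. Lewowicz. Lyapunov functions and topological stability. \emph{Journal of Differential Equations}, 38:192--209, 1980.

\bibitem{MB25} A.-A. Mu\c{s}at and N. Boumal. Gradient descent avoids strict saddles with a simple line-search method too. arXiv:2507.13804, 2025 (version of 23 September 2026).

\bibitem{MB26} A.-A. Mu\c{s}at and N. Boumal. A non-autonomous center-stable set theorem for saddle avoidance in optimization. arXiv:2603.02782, 2026.

\bibitem{NairEvans} G. N. Nair and R. J. Evans. Stabilizability of stochastic linear systems with finite feedback data rates. \emph{SIAM Journal on Control and Optimization}, 43:413--436, 2004.

\bibitem{NLR} M. Nouiehed, J. D. Lee and M. Razaviyayn. Convergence to second-order stationarity for constrained non-convex optimization. arXiv:1810.02024, 2018.

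\bibitem{SchMcC} H. Schaeffer and S. G. McCalla. Extending the step-size restriction for gradient descent to avoid strict saddle points. arXiv:1908.01753, 2019.

\bibitem{TatiMitt} S. Tatikonda and S. Mitter. Control under communication constraints. \emph{IEEE Transactions on Automatic Control}, 49:1056--1068, 2004.

\end{thebibliography}}

\end{document}
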